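# Every Cascade Extended State Observer Is Outperformed by the Standard One in Worst-Case Estimation of Rate-Bounded Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cascade extended state observer (ESO) of Łakomy and Madonski was designed to reduce noise amplification in active disturbance rejection control, and the choice of its depth was left open. We settle this choice for worst-case estimation of the total disturbance when only the disturbance rate and the noise amplitude are constrained: the best depth is one. For every plant order $n$, every depth $p\ge2$ and all stabilizing gains, the cascade is compared with the standard ESO of equal worst-case disturbance gain. The cascade has more than $1.1$ times the gain from bounded noise, and more than twice the error variance from white noise. As $n\to\infty$, the least possible ratio of noise gains is $(4/\pi+o(1))^n$ at every depth $p\ge2$. For the original tuning, with fixed $p$ and a fixed bandwidth multiplier $\alpha\ge2$, the ratio is $(2^{p-1}+o(1))^n$. The first two lower bounds also cover higher-order linear ESOs. They do not exclude benefits for smoother disturbances or for noise confined to high frequencies.

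## 1. Introduction

Active disturbance rejection control (ADRC) [1] collects the unknown parts of a plant model into one signal, the total disturbance. It estimates this signal with an extended state observer (ESO) and subtracts the estimate from the control input. In the standard design [2], all observer poles are placed at $-\omega_o$. Raising the bandwidth $\omega_o$ shortens the lag of the estimate, but passes more sensor noise to the actuator.

To ease this conflict, Łakomy and Madonski [3] connected $p$ observers in a cascade, each estimating the part of the disturbance missed by its predecessors. They bounded the ultimate error by $c_1r_{\dot d}+c_2r_w$, where $r_{\dot d}$ bounds the disturbance rate and $r_w$ bounds the noise. Their simulations showed a large reduction of noise, and they left the selection of $p$ and of the gains as an open question. The design was later tested on a power converter [4], and further performance benefits were reported in [5].

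The same worst-case criterion has been studied for differentiators. Vasiljevic and Khalil [6] bounded the error of a single high-gain observer under bounded noise. Seeber and Haimovich [7, 8] characterized the best accuracy of arbitrary causal differentiators, and of exact ones, through Landau–Kolmogorov problems. These results do not rank the two architectures. Upper bounds cannot do so, the limit for causal differentiators applies equally to both, and neither architecture is exact in the sense of [7, 8].

In this work, the ranking is determined for the disturbance estimate under this criterion.

- The standard ESO outperforms every stable cascade with $p\ge2$, for every plant order (Theorem 1).
- The least noise penalty grows exponentially with the order, and its base is exactly $4/\pi$ (Theorem 2).
- For the tuning of [3], with fixed $p$ and a fixed multiplier $\alpha\ge2$, the base is $2^{p-1}$ (Theorem 3).

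Several ingredients are known. Cascading observers removes the steady-state error for ramps, as has been noted in the applied literature. The resulting integral constraint on the step response, and the use of Poisson integrals to derive design limitations, are classical [9, 10]. For $n\le3$ we test the observer against the truncated power that is extremal in Olovyanishnikov's inequality [11]. The matching construction starts from the Butterworth polynomial [12]. To our knowledge, the comparison for all orders and the two exact growth rates are new.

*Notation.* The plant order is $n\ge1$, and $m=n+1$. The vectors $\mathbf e_j$ form the standard basis of $\mathbb R^m$, and $\mathbf A$ is the $m\times m$ matrix with ones on the superdiagonal and zeros elsewhere. For a stable, strictly proper transfer function $G$ and $q\in\{1,2\}$, $\|G\|_q$ is the $L^q$ norm of its impulse response. We write $\log_+=\max\{\log,0\}$. For $s=\sigma+\mathrm i\theta$ with $\sigma>0$, the Poisson integral is
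$$\mathcal P[f](s)=\frac1\pi\int_{\mathbb R}\frac{\sigma f(\omega)}{\sigma^2+(\theta-\omega)^2}\,d\omega .$$

## 2. Preliminaries: standard and cascade ESO

The plant is written in terms of its total disturbance $d$ as
$$x^{(n)}=\hat gu+d,\qquad y=x+w, \tag{1}$$
where $u$ is the known input, $\hat g\ne0$ is a constant, and $w$ is the measurement noise.

**Assumption 1.** The signals satisfy $|\dot d|\le r_{\dot d}$ and $|w|\le r_w$. No bound is prescribed for the amplitude of $d$, its higher derivatives, or the spectrum of $w$.

With $\xi_{0,1}=y$ and $\hat d_i=\sum_{j=1}^i\xi_{j,m}$, the $p$-level cascade of [3] is
$$\dot{\boldsymbol\xi}_i=\mathbf A\boldsymbol\xi_i+\mathbf e_n(\hat gu+\hat d_{i-1})+\mathbf l_i(\xi_{i-1,1}-\xi_{i,1}),\qquad i=1,\dots,p. \tag{2}$$
Its disturbance estimate is $\hat d=\hat d_p$, with error $\tilde d=d-\hat d$.

**Assumption 2.** Each polynomial $D_i(s)=s^m+l_{i,1}s^n+\dots+l_{i,m}$ is Hurwitz. The gains are otherwise arbitrary and may differ between levels.

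The errors $[x,\dots,x^{(n-1)},d]^\top-\boldsymbol\xi_i-\mathbf e_m\hat d_{i-1}$ obey a block-triangular linear system with inputs $\dot d,w$ and diagonal blocks $\mathbf A-\mathbf l_i\mathbf e_1^\top$. Initial conditions therefore contribute only exponentially decaying terms, and we may work with transfer functions. Define
$$Q_i=\frac{D_i(0)}{D_i},\qquad S_i=\frac{s^m}{D_i},\qquad B_i=1-Q_i-S_i .$$

Let $\epsilon_i=\xi_{i-1,1}-\xi_{i,1}$ and $\rho_i=s^n\xi_{i,1}-\hat gu-\hat d_i$, so that $\rho_0=d+s^nw$. Equation (2) gives
$$s\xi_{i,m}=D_i(0)\epsilon_i,\qquad s^n\xi_{i,1}=\hat gu+\hat d_{i-1}+\frac{D_i-s^m}{s}\,\epsilon_i .$$
Hence $\rho_{i-1}=D_i\epsilon_i/s$. It follows that $\xi_{i,m}=Q_i\rho_{i-1}$ and $\rho_i=\rho_{i-1}-s^n\epsilon_i-\xi_{i,m}=B_i\rho_{i-1}$. Thus $\hat d=F\,(d+s^nw)$, where
$$F=\sum_{i=1}^pQ_i\prod_{j<i}B_j,\qquad 1-F=\prod_{j=1}^pB_j+\sum_{i=1}^pS_i\prod_{j<i}B_j. \tag{3}$$

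The estimation error is
$$\tilde d=K\dot d-Hw,\qquad K=\frac{1-F}{s},\qquad H=s^nF .$$
Both $K$ and $H$ are stable and strictly proper. Denote their impulse responses by $k$ and $h$, and set
$$\gamma=\|K\|_1,\qquad N_1=\|H\|_1,\qquad N_2=\|H\|_2 .$$
We call $\gamma$ the *disturbance gain*. The number $N_2^2$ is the stationary error variance caused by white noise of unit intensity. Under Assumption 1, the exact worst-case error is
$$\sup_{d,w}\ \limsup_{t\to\infty}|\tilde d(t)|=\gamma r_{\dot d}+N_1r_w. \tag{4}$$
The upper bound in (4) is immediate. To approach it, take $\dot d(t)=r_{\dot d}\operatorname{sign}k(T-t)$ and $w(t)=-r_w\operatorname{sign}h(T-t)$ on $[0,T]$. Reverse both signs on $[T,2T]$, repeat periodically, and let $T\to\infty$.

**Remark 1.** After mollification, these signals are smooth and periodic, and the input $u=-d/\hat g$ keeps the plant at rest. They therefore meet the regularity and boundedness assumptions of [3], with sufficiently large amplitude bounds. Any constants in an estimate $\limsup|\tilde d|\le c_1r_{\dot d}+c_2r_w$ that depend only on the observer must satisfy $c_1\ge\gamma$ and $c_2\ge N_1$.

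The *standard ESO* has $p=1$ and $D_1=(s+\omega_o)^m$. Its kernel $k$ is the tail of a gamma distribution, and $h(t)=\omega_o^me^{-\omega_ot}L_n(\omega_ot)$, where $L_n$ is the Laguerre polynomial. Therefore
$$\gamma=\frac m{\omega_o},\qquad N_1=\ell_n\omega_o^n,\qquad N_2^2=v_n\omega_o^{2n+1},$$
where
$$\ell_n=\int_0^\infty e^{-t}|L_n(t)|\,dt,\qquad v_n=2^{-2n-1}\binom{2n}{n}.$$
Appendix A bounds these constants. In particular, $\ell_n\le1$, and both $\ell_n^{1/n}$ and $v_n^{1/n}$ tend to $1$.

An observer with disturbance gain $\gamma$ is compared with the standard ESO of bandwidth $\omega_*=m/\gamma$, which has the same disturbance gain. Its *noise penalties* are
$$R_1=\frac{N_1}{\ell_n\omega_*^n},\qquad R_2=\frac{N_2}{v_n^{1/2}\omega_*^{n+1/2}}. \tag{5}$$

**Remark 2.** Replacing $F(s)$ by $F(s/c)$ multiplies $\gamma,N_1,N_2$ by $c^{-1},c^n,c^{n+1/2}$, so the penalties do not change. For $r_{\dot d},r_w>0$, the minimum of (4) over $c$ is proportional to $(\gamma^nN_1)^{1/m}$. Hence $R_1^{1/m}$ is the ratio of the two worst-case errors when both observers are optimally scaled.

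## 3. Main result: limits of the cascade ESO

### 3.1. Concept

Call a real, stable, rational filter $F$ *ramp-exact* if its relative degree is at least $m$ and $1-F(s)=O(s^2)$ as $s\to0$. The quantities of Section 2 are defined for any such filter.

Since $B_j(0)=0$ and $S_i=O(s^2)$, formula (3) shows that every cascade with $p\ge2$ is ramp-exact. So is every stable linear ESO with $r\ge2$ extended states (a generalized proportional-integral observer). Its filter is $F=(l_ms^{r-1}+\dots+l_{n+r})/D$, where $D$ is its characteristic polynomial.

For a ramp-exact filter, $\int_0^\infty k=K(0)=0$, and so $\int_0^Tk\le\gamma/2$ for all $T$. The identity $K/s=s^{-2}-Hs^{-n-2}$ then gives
$$\psi(T):=\int_0^T\frac{(T-t)^m}{m!}\,h(t)\,dt\ \ge\ T-\frac\gamma2. \tag{6}$$
Also, $|K(\mathrm i\omega)|\le\gamma$ gives
$$|H(\mathrm i\omega)|\le|\omega|^n(1+\gamma|\omega|). \tag{7}$$

Informally, the proofs express the following mechanism. At high order, a noise gain of about $\Omega^n$ forces a dead time of about $2n/(\pi\Omega)$. When the slope of the disturbance reverses, a ramp-exact observer keeps following the old slope during that time. Its error grows at the rate $2r_{\dot d}$ and reaches about $4nr_{\dot d}/(\pi\Omega)$. The standard ESO merely lags, with error about $nr_{\dot d}/\Omega$.

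The next lemma makes the dead-time argument quantitative. Write $\nu=\sup_\omega|H(\mathrm i\omega)|$, so that $\nu\le N_1$.

**Lemma 1.** *Let $F$ be ramp-exact with $\gamma=m$. For $\Omega,\sigma>0$, define*
$$M=\Omega^n(1+m\Omega),\qquad V(\omega)=\log_+\frac{M}{|\omega|^n(1+m|\omega|)},$$
$$C=\frac1{2\pi}\int_{\mathbb R}\frac{e^{-\mathcal P[V](\sigma+\mathrm i\theta)}}{|\sigma+\mathrm i\theta|^{n+2}}\,d\theta,\qquad \Gamma=\frac{e^{-1-m\sigma/2}}{\sigma C}.$$
*Then*
$$\max\{M,\nu\}\ge\Gamma,\qquad N_2^2+\frac{\Omega M^2}{\pi}\ge2\sigma\Gamma^2. \tag{8}$$

*Proof.* The function $V$ is nonnegative, integrable, and supported in $[-\Omega,\Omega]$. Therefore
$$\Phi(s)=\exp\Big(-\frac1\pi\int_{\mathbb R}\frac{V(\omega)}{s-\mathrm i\omega}\,d\omega\Big)$$
is analytic and zero-free for $\operatorname{Re}s>0$, with $|\Phi|=e^{-\mathcal P[V]}\le1$.

Put $H_0=H/\Phi$ and $g(\omega)=|H(\mathrm i\omega)|e^{V(\omega)}$. By (7), $g\le M$ on $[-\Omega,\Omega]$. Outside this interval, $g=|H(\mathrm i\,\cdot)|$.

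As a bounded analytic function on the right half-plane, $H$ satisfies $\log|H|\le\mathcal P[\log|H(\mathrm i\,\cdot)|]$ [13, Ch. II]. Hence $\log|H_0|\le\mathcal P[\log g]$, which gives $|H_0|\le\max\{M,\nu\}$. By Jensen's inequality it also gives $|H_0|^2\le\mathcal P[g^2]$, so the integral of $|H_0|^2$ over any vertical line is at most $\int g^2$. By the Paley–Wiener theorem, $H_0$ is the Laplace transform of some $h_0\in L^2(0,\infty)$ with
$$\|h_0\|_{L^2}^2\le\frac1{2\pi}\int g^2\le N_2^2+\frac{\Omega M^2}\pi .$$

The inverse Laplace transform $\phi$ of $\Phi(s)s^{-n-2}$ vanishes for $t<0$. Inversion along $\operatorname{Re}s=\sigma$ gives $|\phi(t)|\le Ce^{\sigma t}$. The transform of $\psi$ is $H_0\Phi s^{-n-2}$. Inverting along the same line, and separately applying the Cauchy–Schwarz inequality to $\psi=h_0*\phi$, we get
$$\psi(T)\le\max\{M,\nu\}\,Ce^{\sigma T},\qquad \psi(T)\le\|h_0\|_{L^2}\frac{Ce^{\sigma T}}{\sqrt{2\sigma}} .$$
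At $T=m/2+1/\sigma$, inequality (6) gives $\psi(T)\ge1/\sigma$, and (8) follows. ∎

### 3.2. Lower bound for every plant order

**Theorem 1.** *For every $n\ge1$, every ramp-exact filter satisfies*
$$R_1>1.1,\qquad R_2^2>2 .$$
*In particular, this holds for every cascade (2) with $p\ge2$ under Assumption 2. For each such cascade, the standard ESO of bandwidth $m/\gamma$ has a strictly smaller worst-case error (4), simultaneously for all $r_{\dot d}\ge0$ and $r_w>0$.*

*Proof.* By Remark 2, we may assume $\gamma=m$. Then $R_1=N_1/\ell_n$ and $R_2^2=N_2^2/v_n$.

*Step 1: orders $n\le3$.* Since $\int h=H(0)=0$, the positive part of $h$ has integral $N_1/2$. This fact and the Cauchy–Schwarz inequality give
$$\psi(T)\le\frac{N_1T^m}{2\,m!},\qquad \psi(T)\le\frac{N_2T^{m+1/2}}{m!\sqrt{2m+1}} .$$
Use (6) with $T=m^2/(2n)$. For $n=1,2,3$, respectively, we obtain
$$N_1\ge1,\ \tfrac{64}{81},\ \tfrac{81}{128},\qquad N_2^2\ge0.625,\ 0.485,\ 0.337 .$$

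*Step 2: the Poisson integral for $n\ge4$.* Apply Lemma 1 with
$$\sigma=1.25,\qquad \Omega=0.85-\frac{1.125}{n+1/2}\in[0.6,\,0.85).$$
Since $m\Omega\ge3$ and $(\log4)/3<1/2$,
$$\int_0^\Omega V=\Omega\Big(n+1-\frac{\log(1+m\Omega)}{m\Omega}\Big)\ge\big(n+\tfrac12\big)\Omega=0.85n-0.7 .$$
Also $V\le m\log_+(\Omega/|\omega|)$, so $\int_0^\Omega\omega^2V\le m\Omega^3/9$. The even probability density proportional to $V$ thus has second moment at most
$$\frac{m}{n+1/2}\cdot\frac{\Omega^2}9\le\frac{10}{81}\,0.85^2<0.09 .$$
Apply Jensen's inequality to $t\mapsto1/t$, and put $z=\theta/\sigma$ and $E=0.408n-0.336$. This gives
$$\mathcal P[V](\sigma+\mathrm i\theta)\ge\frac{2\sigma(0.85n-0.7)}{\pi(\sigma^2+\theta^2+0.09)}\ge\frac E{1+z^2}, \tag{9}$$
because $2\sigma/(\pi(\sigma^2+0.09))>0.48$.

*Step 3: a lower bound for $\Gamma$.* Let $\beta=2E/(n+2)\in(0,1)$. From $e^{-t}\ge1-t$,
$$(1+z^2)e^{\beta/(1+z^2)}\ge e^\beta\big(1+(1-\beta)z^2\big).$$
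Raising this to the power $(n+2)/2$ and using (9), we find
$$C\le\frac{\sigma^{-n-1}e^{-E}}{2\pi\sqrt{1-\beta}}\,I_n,\qquad I_n=\int_{\mathbb R}\frac{dz}{(1+z^2)^{(n+2)/2}}=\int_{-\pi/2}^{\pi/2}\cos^n\varphi\,d\varphi .$$
The recursion $I_{n+2}=\frac{n+1}{n+2}I_n$ shows that $I_n\sqrt{n+1/2}$ increases under $n\mapsto n+2$. Its limit is $\sqrt{2\pi}$, so $I_n\le\sqrt{2\pi/(n+1/2)}$. Since $\log1.25>0.223$,
$$\Gamma\ge\Gamma_n:=e^{0.006n-1.961}\Big(\pi\,\frac{2n+1}{n+2}\,(0.184n+2.672)\Big)^{1/2}.$$
Every factor increases with $n$, and $\Gamma_4>0.577$, $\Gamma_5>0.610$, $\Gamma_6>0.640$.

*Step 4: $M<\Gamma_n$.* For $n=4$, $M=0.5184$. For $n\ge5$, write $\Omega=0.85(1-t)$ with $t=\frac{45/34}{n+1/2}$. The inequality $\log(1-t)\le-2t/(2-t)$ gives $(1-t)^n\le e^{-45/34}$. Moreover, $1+m\Omega\le0.85n+0.725$. Hence
$$M\le e^{-45/34}\,0.85^n\,(0.85n+0.725).$$
The right-hand side decreases over the integers $n\ge5$ and is below $0.59$ at $n=5$.

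*Step 5: comparison.* For $n\ge4$, inequalities (8) now give
$$N_1\ge\nu\ge\Gamma_n,\qquad N_2^2\ge(2.5-0.85/\pi)\,\Gamma_n^2>0.73 .$$
Table 1 combines these estimates with those of Step 1 and Appendix A. The last assertion of the theorem follows from (4). ∎

**Table 1.** Bounds for ramp-exact filters normalized by $\gamma=m$.

| $n$ | $N_1\ge$ | $\ell_n\le$ | $R_1\ge$ | $N_2^2\ge$ | $v_n\le$ | $R_2^2\ge$ |
|---|---|---|---|---|---|---|
| 1 | 1 | 0.736 | 1.35 | 0.625 | 1/4 | 2.5 |
| 2 | 0.790 | 0.621 | 1.27 | 0.485 | 3/16 | 2.5 |
| 3 | 0.632 | 0.561 | 1.12 | 0.337 | 5/32 | 2.1 |
| 4 | 0.577 | 0.522 | 1.105 | 0.73 | 35/256 | 5.3 |
| 5 | 0.610 | 0.494 | 1.23 | 0.73 | 35/256 | 5.3 |
| $\ge6$ | 0.640 | 0.567 | 1.12 | 0.73 | 35/256 | 5.3 |

**Remark 3.** Only simple disturbances enter the proof. Inequality (6) concerns one reversal of slope, and (7) concerns sinusoids. For $n\ge4$, the proof also shows that the cascade amplifies some sinusoidal noise more than the matched standard ESO amplifies any noise of the same amplitude.

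### 3.3. Sharp constant for high orders

Let $\underline R_q(n)$ be the infimum of $R_q$ over all ramp-exact filters. Let $\underline R_q(n,p)$ be its infimum over the $p$-level cascades satisfying Assumption 2.

**Theorem 2.** *For $q\in\{1,2\}$, and uniformly in $p\ge2$,*
$$\lim_{n\to\infty}\underline R_q(n,p)^{1/n}=\lim_{n\to\infty}\underline R_q(n)^{1/n}=\frac4\pi .$$

By Remark 2, the best worst-case error of a cascade is therefore asymptotically $4/\pi$ times that of the best-tuned standard ESO.

The upper bound rests on two lemmas. The first turns a single observer into a cascade at the cost of doubling its disturbance gain.

**Lemma 2.** *Let a stable one-level observer have gains $\gamma^\circ,N_1^\circ,N_2^\circ$. For all $p\ge2$ and $\delta>0$, there is a $p$-level cascade satisfying Assumption 2 with $\gamma\le2\gamma^\circ+\delta$ and $N_q\le N_q^\circ+\delta$ for $q=1,2$.*

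*Proof.* Take a stable observer (2) of any depth, with transfer functions $\bar F,\bar K,\bar H$. Place in front of it a new level with $D_1=(s+\varepsilon)(s+\Lambda)^n$. By (3), the new filter is $F=Q_1+B_1\bar F$, so
$$K=(1-Q_1)\bar K+\bar F\,\frac{S_1}s,\qquad H=\bar H+s^nQ_1-Q_1\bar H-S_1\bar H .$$
Set $Z=\varepsilon/(s+\varepsilon)$ and $U=\Lambda/(s+\Lambda)$. Both act by convolution with probability densities, and
$$Q_1=ZU^n,\qquad S_1=(1-Z)(1-U)^n .$$
Since $(1-U)/s=U/\Lambda$, we have, uniformly in $\varepsilon$,
$$\|S_1/s\|_1\le2^n/\Lambda,\qquad \|S_1\bar H\|_q\le2^n\|(1-U)\bar H\|_q .$$
Both bounds tend to zero as $\Lambda\to\infty$, the second because $U$ is an approximate identity.

Fix a large $\Lambda$ and let $\varepsilon\to0$. Then
$$s^nQ_1=\varepsilon\Lambda^{n-1}(1-Z)(1-U)^{n-1}U$$
tends to zero in both norms. For any stable, strictly proper rational $G$,
$$ZG=G(0)Z+\varepsilon(1-Z)\,\frac{G-G(0)}s .$$
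As $\bar H(0)=0$, this gives $\|Q_1\bar H\|_q\to0$. It also gives $\|Q_1\bar K\|_1\le|\bar K(0)|+O(\varepsilon)$.

Up to arbitrarily small errors, the new level thus preserves $N_1,N_2$ and adds at most $|\bar K(0)|$ to the disturbance gain. For the first added level, $|\bar K(0)|\le\gamma^\circ$. For each later one, $\bar K(0)=0$ by ramp-exactness. ∎

**Lemma 3.** *The one-level observer whose characteristic polynomial is the Butterworth polynomial of degree $m$ satisfies, as $n\to\infty$,*
$$\gamma\le\frac{2n}\pi+o(n),\qquad N_1=O\big(\sqrt{n\log n}\big),\qquad N_2=O(1).$$

*Proof.* Here $1/F=\prod_{j=1}^m(s+\lambda_j)$, with $\lambda_j=e^{\mathrm i\varphi_j}$ and $\varphi_j=\pi(2j-1-m)/(2m)$. We have $F(0)=1$ and $|F(\mathrm i\omega)|^2=1/(1+\omega^{2m})$. Put
$$a=\sum_j\frac1{\lambda_j}=\frac1{\sin(\pi/2m)}\sim\frac{2n}\pi,\qquad b=\sum_j\frac1{\cos\varphi_j}=O(n\log n).$$
We use Carlson's inequality on $\mathbb R$,
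$$\|f\|_{L^1}^2\le2\pi\|f\|_{L^2}\|tf\|_{L^2}. \tag{10}$$
It follows from the Cauchy–Schwarz inequality with weight $c^2+t^2$, optimized over $c$.

Let $G=e^{as}F$. Then $G'/G=\sum_js/(\lambda_j(s+\lambda_j))$. On the imaginary axis, $|s+\lambda_j|\ge\cos\varphi_j$, so
$$|G'|\le b|\omega||F|,\qquad |1-G|\le\min\{2,\,b\omega^2/2\}.$$
Extend $k$ by zero to $t<0$. The function $\Delta(t)=k(t+a)-\mathbf 1_{[-a,0]}(t)$ has Fourier transform $J(\omega)=(1-G(\mathrm i\omega))/(\mathrm i\omega)$, and
$$|J|\le\min\Big\{\frac2{|\omega|},\frac{b|\omega|}2\Big\},\qquad |J'|\le b|F|+\min\Big\{\frac2{\omega^2},\frac b2\Big\}.$$
Thus $\|J\|_{L^2}=O(b^{1/4})$ and $\|J'\|_{L^2}=O(b)$. Plancherel's theorem and (10) give $\|\Delta\|_{L^1}=O(b^{5/8})=o(n)$. Hence $\gamma\le a+o(n)$.

Finally, $|H(\mathrm i\omega)|\le\min\{1,1/|\omega|\}$ and $|H'(\mathrm i\omega)|\le(n+b)\min\{1,1/|\omega|\}$. The first inequality bounds $N_2$. Both together bound $N_1$, by (10). ∎

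*Proof of Theorem 2.* Lemmas 2 and 3 give cascades of every depth $p\ge2$ with $\omega_*\ge\pi/4-o(1)$ and polynomially bounded $N_q$. These estimates do not depend on $p$. By (5),
$$\underline R_q(n)^{1/n}\le\underline R_q(n,p)^{1/n}\le4/\pi+o(1).$$

For the lower bound, normalize $\gamma=m$ and fix $\Omega\in(0,4/\pi)$ in Lemma 1. We have $V\ge n\log_+(\Omega/|\omega|)$ and $\log|s|=\mathcal P[\log|\omega|](s)$. Therefore
$$n\log|s|+\mathcal P[V](s)\ge n\log\Omega+n\,\mathcal P\big[\log_+(|\omega|/\Omega)\big](s).$$
On the line $\operatorname{Re}s=\sigma$, the Poisson integral of $\mathbf 1_{\{|\omega|>r\}}$ is smallest at $\theta=0$, where it equals $\frac2\pi\arctan(\sigma/r)$. Integrate over $r>\Omega$ against $dr/r$, and use $\arctan t\ge t-t^3/3$. This yields
$$\mathcal P\big[\log_+(|\omega|/\Omega)\big](s)\ge\kappa:=\frac2\pi\Big(\frac\sigma\Omega-\frac{\sigma^3}{9\Omega^3}\Big).$$
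Consequently $C\le\Omega^{-n}e^{-n\kappa}/(2\sigma)$, and
$$\Gamma\ge2e^{-1-\sigma/2}\,\Omega^ne^{n(\kappa-\sigma/2)} .$$
Since $\Omega<4/\pi$, we can fix $\sigma$ so small that $\kappa>\sigma/2$. Then $\Gamma/\Omega^n$ grows exponentially, whereas $M/\Omega^n=1+m\Omega$ grows linearly. By (8), $N_1,N_2\ge\Omega^n$ for all $n$ beyond a threshold that depends only on $\Omega$. Letting $\Omega\uparrow4/\pi$ completes the proof. ∎

### 3.4. Bandwidth-parameterized design

The nearly optimal cascades above use different pole patterns at different levels. The tuning analyzed in [3] is $D_i=(s+\omega_{oi})^m$ with $\omega_{oi}=\alpha^{i-1}\omega_{o1}$. Its growth rate can also be found exactly.

**Theorem 3.** *Fix $p\ge2$ and $\alpha>1$. For this tuning and $q\in\{1,2\}$,*
$$\lim_{n\to\infty}R_q^{1/n}=\Pi:=\int_0^\infty\Big|\sum_{I\subseteq\{1,\dots,p-1\}}(-1)^{|I|}\,\mathbf 1_{[0,1]}\Big(t-\sum_{j\in I}\alpha^j\Big)\Big|\,dt .$$
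*If $\alpha\ge2$, or if $p\le3$, then $\Pi=2^{p-1}$.*

*Proof.* Scale time so that $\omega_{oj}=m/\tau_j$, with $\tau_j=\alpha^{p-j}$, and assume $m\ge p$. Implied constants depend only on $p$ and $\alpha$.

*Disturbance gain.* Expand $B_j=(1-Q_j)-S_j$ in the first formula of (3). The terms without any $S_j$ sum to $1-\prod_j(1-Q_j)$. Each remaining term, divided by $s$, has the form
$$\pm\,s^{|I|-1}Q_i\prod_{j\in I}\frac{S_j}s\prod_{j<i,\ j\notin I}(1-Q_j),\qquad\emptyset\ne I\subseteq\{1,\dots,i-1\}.$$
We have $\|s^{|I|-1}Q_i\|_1\le(2m)^{|I|-1}$ and $\|S_j/s\|_1=\ell_n\tau_j/m$. Each such term therefore has norm $O(1/m)$, and
$$\Big\|K-\frac1s\prod_{j=1}^p(1-Q_j)\Big\|_1=O(1/m).$$

The impulse response of $Q_j$ is a gamma density with mean $\tau_j$ and variance $\tau_j^2/m$. Convolution with it is a contraction on $L^1$ and converges strongly to translation by $\tau_j$. The impulse response of $(1-Q_p)/s$ is the tail of the gamma law with mean $1$, which lies within $m^{-1/2}$ of $\mathbf 1_{[0,1]}$ in $L^1$. Hence $\gamma\to\Pi\ge1$.

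*Noise gains.* With $U=\omega_{oj}/(s+\omega_{oj})$, we have $1-S_j=\sum_{i=0}^nU(1-U)^i$. The $i$th summand has norm $\ell_i\le1$, so $\|B_j\|_1\le m+1$. Formula (3) then gives
$$N_q\le p(m+1)^{p-1}m^{n+1/2}.$$

For a lower bound, evaluate (3) at the real point $s=m^2$. All $Q_j$ and $B_j$ are positive there. Moreover, $B_j(m^2)\to1-e^{-1/\tau_j}>0$, and
$$m^{2n}Q_p(m^2)=\frac{m^{2n}}{(m+1)^m}\ge\frac{m^{n-1}}e .$$
Thus $H(m^2)\ge c\,m^{n-1}$ for some $c>0$. Since $|H(s)|\le\min\{N_1,N_2/\sqrt{2s}\}$ for $s>0$, we obtain $N_q^{1/n}/m\to1$. Substituting $\omega_*=m/\gamma$ in (5) gives the stated limit.

*Value of $\Pi$.* If $\alpha\ge2$, distinct subset sums of $\alpha,\dots,\alpha^{p-1}$ differ by at least $2$, so the $2^{p-1}$ unit intervals are disjoint. If $p\le3$, intervals of opposite sign start at least $\alpha>1$ apart. In neither case is there any cancellation. ∎

## 4. Numerical verification

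**Methodology.** We evaluate in closed form the two-level observer from the second-order example of [3]. It has $n=2$, $\alpha=2$ and $\omega_{o1}=60.82$. In time units with $\omega_{o1}=1$, formula (3) gives
$$F=\frac1{(s+1)^3}+\frac{24s}{(s+1)^2(s+2)^3}.$$
Partial fractions yield
$$k(t)=e^{-t}\big(\tfrac12t^2-23t+73\big)-e^{-2t}(12t^2+48t+72),$$
$$h(t)=e^{-t}\big(\tfrac12t^2-26t+145\big)-e^{-2t}(96t^2+96t+144).$$

**Results.** The disturbance gain satisfies
$$\gamma\ge2\int_0^2k=270e^{-4}-18e^{-2}>2.509 .$$
Also, $N_1\ge|H(2\mathrm i)|=\sqrt{4.16}$ and $N_2^2=1697/432$. Table 2 compares this cascade with the standard ESO of bandwidth $1.2$, which is about $73$ rad/s in the original units.

**Table 2.** Comparison in units with $\omega_{o1}=1$. The last column is the relative error for a sinusoidal disturbance at $9$ rad/s in the original units.

| Observer | $\gamma$ | $N_1$ | $N_2^2$ | Error at 9 rad/s |
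|---|---|---|---|---|
| Cascade, $p=2$ | $>2.509$ | $>2.03$ | 3.928 | 0.096 |
| Standard ESO | 2.5 | 0.893 | 0.467 | 0.363 |

The standard ESO has the smaller disturbance gain, less than half the bounded-noise gain, and less than one eighth of the white-noise variance.

The last column shows why this does not contradict the simulations in [3]. Their external disturbance is a sinusoid at $9$ rad/s, far below the observer bandwidths, and ramp-exactness is useful for such a signal. They compare the cascade with a standard ESO of bandwidth $250$. That observer has a similar error for this sinusoid, but its worst-case disturbance gain is more than $3.4$ times smaller.

The cascade can also be preferable when the noise is confined to very high frequencies, because (3) gives $H(s)\sim D_1(0)/s$ as $s\to\infty$.

## 5. Conclusions

When the specification consists of a bound on the disturbance rate and a bound on the noise amplitude, no depth and no stabilizing gains allow the cascade ESO to match the worst-case disturbance estimate of a well-tuned standard ESO. At equal disturbance gain, the cascade is also worse under white noise. The least penalty in noise gain is $(4/\pi+o(1))^n$. For the original tuning with $\alpha\ge2$, each added level doubles the base of the exponential.

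A worst-case advantage of the cascade in disturbance estimation must therefore rely on further information, such as additional smoothness of the disturbance or a restricted noise spectrum. The results do not address the other state estimates or the closed-loop tracking error. The constants in Theorem 1 are not claimed to be optimal, and the exact least penalty at a fixed order remains open.

## Appendix A. Noise constants of the standard ESO

The Laplace transform of $e^{-t}L_n(t)$ is $s^n/(s+1)^{n+1}$. Plancherel's theorem gives
$$v_n=\frac1{2\pi}\int_{-\pi/2}^{\pi/2}\sin^{2n}\varphi\,d\varphi=2^{-2n-1}\binom{2n}n .$$
This sequence decreases, and $v_n\ge1/(4n+2)$. Evaluating the transform at $s=m$ gives $\ell_n\ge1/(em)$.

For an upper bound on $\ell_n$, apply the Cauchy–Schwarz inequality, then Plancherel's theorem with the substitution $\omega=\frac34\tan(\varphi/2)$:
$$\ell_n^2\le2\int_0^\infty e^{-3t/2}L_n(t)^2\,dt=\frac43\cdot\frac1{2\pi}\int_{-\pi}^{\pi}\Big(\frac{5-4\cos\varphi}9\Big)^nd\varphi=\frac4{3\cdot9^n}\sum_{j=0}^n\binom nj^24^j .$$
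The integral over $\varphi$ decreases with $n$. At $n=1$ the bound is $20/27$. Since $\ell_0=1$, we get $\ell_n\le1$ for all $n\ge0$. At $n=6$ the sum equals $127905$, so $\ell_n<0.567$ for all $n\ge6$.

For $1\le n\le5$, use the primitive $e^{-t}(L_{n-1}-L_n)$ of $e^{-t}L_n$. It vanishes at $0$ and at infinity. By interlacing, its values at the zeros $t_j$ of $L_n$ alternate in sign. Hence
$$\ell_n=2\sum_{j=1}^na_j,\qquad a_j=e^{-t_j}|L_{n-1}(t_j)| .$$
The $t_j$ are the Gauss–Laguerre nodes. The values below are rounded to four decimals.

| $n$ | $t_j$ | $a_j$ | $\ell_n<$ |
|---|---|---|---|
| 1 | 1 | 0.3679 | 0.736 |
| 2 | 0.5858, 3.4142 | 0.2306, 0.0794 | 0.621 |
| 3 | 0.4158, 2.2943, 6.2899 | 0.1682, 0.0965, 0.0152 | 0.561 |
| 4 | 0.3225, 1.7458, 4.5366, 9.3951 | 0.1324, 0.0964, 0.0289, 0.0027 | 0.522 |
| 5 | 0.2636, 1.4134, 3.5964, 7.0858, 12.6408 | 0.1092, 0.0916, 0.0377, 0.0074, 0.0005 | 0.494 |
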